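\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assm}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\SBM}{\hat{\Sigma}_{\mathrm{BM}}}
\newcommand{\Scc}{\hat{\Sigma}_{\mathrm{cc}}}

\title{\bf An Elementary Proof of Conservativeness for the
Covariance-Correlation Initial Sequence Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output analysis for Markov chain Monte Carlo (MCMC) calls for covariance
estimators that do not understate the simulation error. Banerjee and Vats
proved that their covariance-correlation initial sequence estimator is
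asymptotically conservative, in its determinant and in the absolute value of
every entry. Their proof imports theorems on initial sequences and batch-means
that rest on the spectral theorem, the law of the iterated logarithm, and
almost sure bounds on Brownian increments. We give a short, self-contained
proof that needs none of these. Batch-means are handled by one triangle
inequality, and the random truncation time is eliminated by one deterministic
inequality. The proof also removes a logarithmic factor from the batch size
condition and carries over to parallel chains.
\end{abstract}

\section{Introduction}

An MCMC estimate is only useful together with a measure of its error. Let
$\{X_t\}_{t\ge1}$ be a stationary Harris ergodic Markov chain on
$\mathcal{X}$ with invariant distribution $\pi$, and let
$g:\mathcal{X}\to\mathbb{R}^d$. The mean $\theta=\E_\pi g(X)$ is estimated by
$\bar g_n=n^{-1}\sum_{t=1}^n g(X_t)$, whose error is described by a central
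limit theorem (CLT),
$\sqrt n(\bar g_n-\theta)\overset{d}{\to}\mathrm{N}_d(0,\Sigma)$.
We work throughout in the setting of \citet{bv24}: the auto-covariance
matrices $\zeta_i$ of $\{g(X_t)\}$ exist, that is, $\E_\pi\|g\|^2<\infty$, and
\begin{equation}\label{eq:Sigma}
  \Sigma=\sum_{i=-\infty}^{\infty}\zeta_i
\end{equation}
is positive-definite.

Two families of estimators of $\Sigma$ concern us. The first is batch-means
\citep{cs87}, whose strong consistency was proved by \citet{d94} and
\citet{jhcn06} for $d=1$ and by \citet{vfj19} for general $d$. The second is
the initial sequence estimator (ISE) of \citet{g92} for reversible chains,
with multivariate versions due to \citet{k00} and \citet{dj17}. \citet{bv24}
combine the two, taking standard deviations from the ISE and correlations from
batch-means. Their main result, Theorem~2 of that paper, says that the
combined estimator is asymptotically conservative.

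Their proof is a brief deduction from three earlier theorems, which contain
the work.
\begin{enumerate}[(i)]
\item Strong consistency of batch-means \citep[Theorem~2 and its general form
  in the supplement]{vfj19}. Following Damerdji, the estimator is compared
  with the same statistic of an approximating Brownian motion. The difference
  of the two quadratic forms is expanded, and the cross terms are bounded one
  at a time by the law of the iterated logarithm and the increment theorem of
  \citet{cr81}.
\item Conservativeness of the univariate ISE \citep[Theorem~3.2]{g92}, which
  uses the spectral representation of the auto-covariances.
\item Strong consistency of eigenvalues \citep[Theorem~3]{vfj18}.
\end{enumerate}

We prove the theorem without appealing to any of these. The main saving is in
(i). In any fixed direction, the \emph{square root} of the batch-means
estimator is a seminorm of the vector of batch sums. The comparison with
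Brownian motion is therefore a triangle inequality, and no cross terms arise.
For (ii), an expected square replaces the spectral theorem, and a running
minimum removes the truncation time. Item (iii) is unnecessary because the
determinant is a polynomial. The only limit theorems we use are Birkhoff's
ergodic theorem and the first Borel--Cantelli lemma.

Section~\ref{sec:ise} treats the univariate ISE, and Section~\ref{sec:cc}
presents batch-means and the main theorem. Section~\ref{sec:par} covers
parallel chains. The complete proof of the main theorem is in
Appendices~\ref{pf:ise}--\ref{pf:main}.

\section{Initial Sequence Estimators}\label{sec:ise}

Take $d=1$, and write $\gamma_i$ for $\zeta_i$ and $\sigma^2$ for $\Sigma$.
For $i\ge0$, let
\[
  \hat\gamma_{i;n}=\frac1n\sum_{t=1}^{n-i}
  \bigl(g(X_t)-\bar g_n\bigr)\bigl(g(X_{t+i})-\bar g_n\bigr),
\]
which is zero for $i\ge n$. Pair adjacent lags by setting
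$\Gamma_i=\gamma_{2i}+\gamma_{2i+1}$ and
$\hat\Gamma_{i;n}=\hat\gamma_{2i;n}+\hat\gamma_{2i+1;n}$. Let $k_n+1$ be the
first index $i\ge1$ with $\hat\Gamma_{i;n}\le0$. The asymptotic variance and
its ISE are
\begin{equation}\label{eq:ise}
  \sigma^2=-\gamma_0+2\sum_{i=0}^\infty\Gamma_i
  \qquad\text{and}\qquad
  \hat\sigma^2_{\mathrm{ISE}}
  =-\hat\gamma_{0;n}+2\sum_{i=0}^{k_n}\hat\Gamma_{i;n}.
\end{equation}

\begin{theorem}[\citealp{g92}]\label{thm:ise}
If the chain is $\pi$-reversible, then
$\liminf_{n\to\infty}\hat\sigma^2_{\mathrm{ISE}}\ge\sigma^2$ with
probability~$1$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:ise}.
\end{proof}

Our proof uses reversibility only to obtain $\Gamma_i\ge\Gamma_{i+1}$. Strict
positivity of the $\Gamma_i$, which fails for independent sampling, is not
needed, so no case has to be treated separately. The monotonicity of
$\Gamma_i$ is due to \citet{g92}, and the running minimum in the proof is
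borrowed from his initial monotone sequence estimator.

\section{Covariance-Correlation ISE}\label{sec:cc}

Return to general $d$. Given a deterministic integer batch size $b_n$, form
$a_n=\lfloor n/b_n\rfloor$ batches with means
$\tilde g_k=b_n^{-1}\sum_{t=(k-1)b_n+1}^{kb_n}g(X_t)$. The batch-means
estimator is
\begin{equation}\label{eq:bm}
  \SBM=\frac{b_n}{a_n-1}\sum_{k=1}^{a_n}
  (\tilde g_k-\bar g_{a_nb_n})(\tilde g_k-\bar g_{a_nb_n})^\top .
\end{equation}
\citet{bv24} take $n=a_nb_n$, in which case \eqref{eq:bm} is their definition.
Let $\hat\sigma^{(i)}_{\mathrm{BM}}$ be the square root of the $i$th diagonal
entry of $\SBM$, and let $\hat\sigma^{(i)}_{\mathrm{ISE}}$ be the square root
of the ISE for the $i$th component of $g$. Collect these in diagonal matrices
$\hat L_{\mathrm{BM}}$ and $\hat L_{\mathrm{ISE}}$. The covariance-correlation
ISE is
\begin{equation}\label{eq:cc}
  \Scc=\hat L_{\mathrm{ISE}}\hat{\mathcal R}_{\mathrm{BM}}\hat L_{\mathrm{ISE}},
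  \qquad\text{where}\quad
  \hat{\mathcal R}_{\mathrm{BM}}
  =\hat L_{\mathrm{BM}}^{-1}\SBM\hat L_{\mathrm{BM}}^{-1}.
\end{equation}
The hypotheses of \citet{bv24} are a strong invariance principle and growth
conditions on the batch size.

\begin{assm}\label{assm:1}
There are a $d$-dimensional standard Brownian motion $B$, a matrix $M$ with
$MM^\top=\Sigma$, a finite random variable $D$, and a positive increasing
function $\kappa$ such that, with probability~$1$, for all large $n$,
\[
  \Bigl\|\sum_{t=1}^n g(X_t)-n\theta-MB(n)\Bigr\|<D\kappa(n).
\]
\end{assm}

\begin{assm}\label{assm:2}
Both $b_n$ and $n/b_n$ increase to infinity, $\sum_n(b_n/n)^c<\infty$ for some
$c\ge1$, and $\kappa^2(n)\log(n)/b_n\to0$.
\end{assm}

We will only use the weaker condition
\begin{equation}\label{eq:weak}
  \frac{\kappa^2(n)}{b_n}\to0
  \qquad\text{and}\qquad
  \sum_n e^{-\delta a_n}<\infty\quad\text{for every }\delta>0 .
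\end{equation}
Assumption~\ref{assm:2} implies \eqref{eq:weak}, because $a_n>n/b_n-1$ and
$x^ce^{-\delta x}$ is bounded on $x>0$.

\begin{proposition}\label{prop:bm}
Under Assumption~\ref{assm:1} and \eqref{eq:weak}, $\SBM\to\Sigma$ with
probability~$1$.
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:bm}.
\end{proof}

The next result contains Theorem~2 of \citet{bv24}.

\begin{theorem}\label{thm:main}
Suppose that the stationary Harris ergodic chain $\{X_t\}_{t\ge1}$ is
$\pi$-reversible and satisfies Assumption~\ref{assm:1}, and that $b_n$
satisfies Assumption~\ref{assm:2} or merely \eqref{eq:weak}. Then, with
probability~$1$, $\Scc$ is well defined for all large $n$, and
\begin{enumerate}[(a)]
\item $\liminf_{n\to\infty}\det(\Scc)\ge\det(\Sigma)$;
\item $\liminf_{n\to\infty}|(\Scc)_{ij}|\ge|\Sigma_{ij}|$ for all
  $1\le i,j\le d$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:main}.
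\end{proof}

\begin{remark}
The plan of comparing $\SBM$ with its Brownian counterpart, and of treating
the latter through its chi-square distribution, goes back to \citet{d94}.
Passing to square roots is a standard device in $L^2$ estimates. Its effect
here is as follows. In the earlier proofs, each cross term is an approximation
error multiplied by a Brownian quantity, and bounding the largest of the
normalized Brownian increments costs a factor $\sqrt{\log n}$. This is the
origin of the logarithm in Assumption~\ref{assm:2}. The bound given by the
triangle inequality involves the approximation errors alone.
\end{remark}

\begin{remark}
Condition \eqref{eq:weak} asks for no monotonicity of $b_n$, and it admits
batch sizes such as $\lfloor n/\log^2n\rfloor$ that Assumption~\ref{assm:2}
excludes. \citet{pb21} and \citet{bv22} widen the range of admissible batch
sizes in a complementary way, by sharpening the rate $\kappa$.
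\end{remark}

\section{Initial sequence estimators for parallel chains}\label{sec:par}

Now suppose that a fixed number $K$ of chains with the same kernel are each
run for $n$ steps. Center the sample auto-covariances of each chain at the
mean of all the chains, and average them over the chains \citep{av22}. Using
these averages in \eqref{eq:ise} gives the globally-centered ISE. The
globally-centered batch-means estimator \citep{gv20} is $b_n$ times the sample
covariance matrix of all $Ka_n$ batch means. Combining the two as in
\eqref{eq:cc} gives the estimator $\hat\Sigma_{\text{G-cc}}$ of \citet{bv24}.
The same argument yields their Corollary~1, along with its entrywise analogue.

\begin{corollary}\label{cor:par}
If each of the $K$ chains satisfies the hypotheses of Theorem~\ref{thm:main},
then its conclusions hold for $\hat\Sigma_{\textup{G-cc}}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{pf:par}.
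\end{proof}

\section{Discussion}

The split of Theorem~\ref{thm:main} into a statement about the ISE and a
statement about batch-means is built into the estimator, and we share it with
\citet{bv24}. The simplification is that each statement follows from a short
inequality, \eqref{eq:runmin} and \eqref{eq:triangle} respectively, so that
the whole proof can be given from first principles. The roles of the
hypotheses are also easy to see. Reversibility is used once, in
\eqref{eq:mono}, and the strong invariance principle is used once, in
\eqref{eq:sip}. Proposition~\ref{prop:bm} uses neither stationarity nor the
Markov property.

Like the original theorem, ours is one-sided. By \eqref{eq:rescale}, $\Scc$ is
strongly consistent under the same hypotheses exactly when the $d$ univariate
ISEs are. We do not address that question.

\appendix
\section{Theoretical results}

\subsection{Proof of Theorem~\ref{thm:ise}}\label{pf:ise}

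\begin{proof}
Put $f=g-\theta$. By reversibility the transition operator $P$ is self-adjoint
on $L^2(\pi)$, so $\langle P^jf,P^kf\rangle=\gamma_{j+k}$. For
$h=P^if+P^{i+1}f$ this gives
\[
  \langle h,h\rangle=\gamma_{2i}+2\gamma_{2i+1}+\gamma_{2i+2},
  \qquad
  \langle h,Ph\rangle=\gamma_{2i+1}+2\gamma_{2i+2}+\gamma_{2i+3}.
\]
Subtracting, we recognize the usual Dirichlet form:
\begin{equation}\label{eq:mono}
  \Gamma_i-\Gamma_{i+1}=\langle h,h\rangle-\langle h,Ph\rangle
  =\tfrac12\,\E\bigl[(h(X_1)-h(X_2))^2\bigr]\ge0 .
\end{equation}

Next, for every $m\ge0$,
\begin{equation}\label{eq:runmin}
  \sum_{i=0}^{k_n}\hat\Gamma_{i;n}\ \ge\
  \sum_{i=0}^{m}\ \min_{0\le j\le i}\hat\Gamma_{j;n}.
\end{equation}
Indeed, at an index common to both sums, the left term is at least the right
term. Any extra terms on the left are positive, and any extra terms on the
right are at most $\hat\Gamma_{k_n+1;n}\le0$.

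Birkhoff's ergodic theorem, applied to the integrable stationary ergodic
sequences $f(X_t)$ and $f(X_t)f(X_{t+i})$, shows that with probability~$1$,
$\hat\gamma_{i;n}\to\gamma_i$ for every $i$. On this event the $i$th minimum
in \eqref{eq:runmin} tends to $\min_{j\le i}\Gamma_j$, which is $\Gamma_i$ by
\eqref{eq:mono}. Hence, for every $m$,
\[
  \liminf_{n\to\infty}\hat\sigma^2_{\mathrm{ISE}}
  \ge-\gamma_0+2\sum_{i=0}^m\Gamma_i .
\]
Letting $m\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bm}}\label{pf:bm}

\begin{proof}
The entries of a symmetric matrix $A$ are fixed linear combinations of the
finitely many numbers $u^\top Au$ with $u=e_i+e_j$, $1\le i\le j\le d$. After
rescaling, it therefore suffices to fix $u$ with $u^\top\Sigma u=1$ and show
that $u^\top\SBM u\to1$ with probability~$1$.

Let $S(m)=\sum_{t=1}^m u^\top(g(X_t)-\theta)$, and let $W=u^\top MB$, a
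standard one-dimensional Brownian motion. Since $\kappa$ is positive and
increasing, Assumption~\ref{assm:1} gives an almost surely finite $C$, chosen
large enough to cover the finitely many initial indices, such that
\begin{equation}\label{eq:sip}
  \max_{0\le m\le n}|S(m)-W(m)|\le C\kappa(n)\qquad\text{for all }n\ge1 .
\end{equation}
Write $a=a_n$ and $b=b_n$. By \eqref{eq:weak}, $a\to\infty$, so we may assume
$a\ge2$. Define $y,z\in\mathbb{R}^a$ by
\[
  y_k=\frac{S(kb)-S((k-1)b)}{\sqrt b},\qquad
  z_k=\frac{W(kb)-W((k-1)b)}{\sqrt b}.
\]
For $x\in\mathbb{R}^a$ with mean $\bar x$, let
$s(x)=\|x-\bar x\mathbf 1\|/\sqrt{a-1}$ be its sample standard deviation. By
\eqref{eq:bm}, $u^\top\SBM u=s(y)^2$. Centering is an orthogonal projection,
and $|y_k-z_k|\le2C\kappa(n)/\sqrt b$ by \eqref{eq:sip}. So the triangle
inequality gives
\begin{equation}\label{eq:triangle}
  |s(y)-s(z)|\le\frac{\|y-z\|}{\sqrt{a-1}}
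  \le\frac{3C\kappa(n)}{\sqrt b}\longrightarrow0 .
\end{equation}

It remains to show that $s(z)\to1$. For each $n$ the $z_k$ are independent
standard normal variables, so $(a-1)s(z)^2\sim\chi^2_{a-1}$. For
$\xi\sim\chi^2_\nu$ and $0<\epsilon\le1$ we have the Chernoff bound
\begin{equation}\label{eq:chi}
  \Pr\bigl(|\xi/\nu-1|>\epsilon\bigr)\le2e^{-\nu\epsilon^2/8}.
\end{equation}
(For $|t|\le1/4$,
$\log\E e^{t(\xi-\nu)}=\frac\nu2\sum_{j\ge2}(2t)^j/j\le2\nu t^2$; apply
Markov's inequality with $t=\pm\epsilon/4$.) With $\nu=a_n-1$, the bound is
summable in $n$ by \eqref{eq:weak}. The Borel--Cantelli lemma gives $s(z)\to1$
with probability~$1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Work on the event of probability~$1$ on which $\SBM\to\Sigma$ and the
conclusion of Theorem~\ref{thm:ise} holds for each component of $g$. Since
$\Sigma_{ii}>0$, both estimates of $\Sigma_{ii}$ are eventually positive. Thus
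$\Scc$ is eventually well defined, and the ratios
$\lambda_i=\hat\sigma^{(i)}_{\mathrm{ISE}}/\hat\sigma^{(i)}_{\mathrm{BM}}$
satisfy $\liminf_n\lambda_i\ge1$. By \eqref{eq:cc},
\begin{equation}\label{eq:rescale}
  \det(\Scc)=\lambda_1^2\cdots\lambda_d^2\,\det(\SBM),
  \qquad
  (\Scc)_{ij}=\lambda_i\lambda_j\,(\SBM)_{ij}.
\end{equation}
As $\det(\SBM)\to\det(\Sigma)>0$ and $|(\SBM)_{ij}|\to|\Sigma_{ij}|$, parts
(a) and (b) follow.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:par}}\label{pf:par}

\begin{proof}
Birkhoff's theorem, applied to each chain, shows that the globally-centered
auto-covariances converge to the $\gamma_i$. Inequality \eqref{eq:runmin} uses
only the truncation rule. So Appendix~\ref{pf:ise} applies unchanged.

In Appendix~\ref{pf:bm}, form $y^{(r)}$ and $z^{(r)}$ from the $r$th chain and
its Brownian motion, and concatenate them into $y,z\in\mathbb{R}^{Ka}$. The
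pooled batch-means estimator in direction $u$ is $s(y)^2$, and
$s(y)-s(z)\to0$ as in \eqref{eq:triangle}. Since a mean minimizes the sum of
squared deviations,
\[
  \sum_{r=1}^K(a-1)\,s(z^{(r)})^2\le(Ka-1)\,s(z)^2\le\sum_{r=1}^K\|z^{(r)}\|^2 .
\]
Each summand is $\chi^2_{a-1}$ or $\chi^2_a$, so \eqref{eq:chi} and the
Borel--Cantelli lemma give $s(z)\to1$ with probability~$1$. Now conclude as in
Appendix~\ref{pf:main}.
\end{proof}

\section{Alternative conventions}

This appendix is not needed for the proofs above. It checks that
Theorem~\ref{thm:main} does not depend on two conventions in the setup.

\paragraph{Centering.}
When $b_n$ does not divide $n$, one might center \eqref{eq:bm} at $\bar g_n$.
In the notation of Appendix~\ref{pf:bm}, $s(y)$ is then replaced by
$\|y-\mu\mathbf 1\|/\sqrt{a-1}$, where $\mu=\sqrt b\,S(n)/n$. By
\eqref{eq:sip},
\[
  \frac{\|y-\mu\mathbf 1-z\|}{\sqrt a}
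  \le\frac{3C\kappa(n)}{\sqrt b}+\frac{\sqrt b\,|W(n)|}{n}.
\]
The last term exceeds $\epsilon$ with probability at most
$2e^{-\epsilon^2a/2}$, and $\|z\|^2\sim\chi^2_a$. By \eqref{eq:weak},
\eqref{eq:chi} and the Borel--Cantelli lemma, the right side tends to $0$ and
$\|z\|/\sqrt a\to1$, with probability~$1$. Hence Proposition~\ref{prop:bm}
still holds.

\paragraph{The series for $\Sigma$.}
One might define $\Sigma$ by the CLT alone, without stipulating
\eqref{eq:Sigma}. Our proof uses \eqref{eq:Sigma} only through the inequality
$\sigma^2\le v:=-\gamma_0+2\sum_i\Gamma_i$ for each component, and this is
automatic for square-integrable $g$. Harris ergodicity gives $\gamma_i\to0$,
so $\Gamma_i\ge0$ by \eqref{eq:mono}, and the sums $\sum_{|i|\le m}\gamma_i$
converge to $v\le\infty$. So do their Ces\`aro means, which equal
$n\Var(\bar g_n)$. Fatou's lemma for convergence in distribution then gives
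$\sigma^2\le v$. \citet{brz26} have shown that equality in fact holds, but we
do not need this.

\begin{thebibliography}{99}

\bibitem[Agarwal and Vats(2022)]{av22}
Agarwal, M. and Vats, D. (2022).
Globally centered autocovariances in MCMC.
\emph{Journal of Computational and Graphical Statistics}, 31:629--638.

\bibitem[Banerjee and Vats(2022)]{bv22}
Banerjee, A. and Vats, D. (2022).
Multivariate strong invariance principles in Markov chain Monte Carlo.
arXiv:2211.06855.

\bibitem[Banerjee and Vats(2024)]{bv24}
Banerjee, A. and Vats, D. (2024).
Efficient multivariate initial sequence estimators for MCMC.
arXiv:2406.15874.

\bibitem[Brown et~al.(2026)]{brz26}
Brown, A., Rosenthal, J.~S., and Zhou, Q. (2026).
Markov chain CLTs: resolving open problems.
arXiv:2609.07819.

\bibitem[Chen and Seila(1987)]{cs87}
Chen, D.-F.~R. and Seila, A.~F. (1987).
Multivariate inference in stationary simulation using batch means.
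In \emph{Proceedings of the 1987 Winter Simulation Conference}, 302--304.

\bibitem[Cs\"org\H{o} and R\'ev\'esz(1981)]{cr81}
Cs\"org\H{o}, M. and R\'ev\'esz, P. (1981).
\emph{Strong Approximations in Probability and Statistics}.
Academic Press.

\bibitem[Dai and Jones(2017)]{dj17}
Dai, N. and Jones, G.~L. (2017).
Multivariate initial sequence estimators in Markov chain Monte Carlo.
\emph{Journal of Multivariate Analysis}, 159:184--199.

\bibitem[Damerdji(1994)]{d94}
Damerdji, H. (1994).
Strong consistency of the variance estimator in steady-state simulation output
analysis.
\emph{Mathematics of Operations Research}, 19:494--512.

\bibitem[Geyer(1992)]{g92}
Geyer, C.~J. (1992).
Practical Markov chain Monte Carlo.
\emph{Statistical Science}, 7:473--483.

\bibitem[Gupta and Vats(2020)]{gv20}
Gupta, K. and Vats, D. (2020).
Estimating Monte Carlo variance from multiple Markov chains.
arXiv:2007.04229.

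\bibitem[Jones et~al.(2006)]{jhcn06}
Jones, G.~L., Haran, M., Caffo, B.~S., and Neath, R. (2006).
Fixed-width output analysis for Markov chain Monte Carlo.
\emph{Journal of the American Statistical Association}, 101:1537--1547.

\bibitem[Kosorok(2000)]{k00}
Kosorok, M.~R. (2000).
Monte Carlo error estimation for multivariate Markov chains.
\emph{Statistics \& Probability Letters}, 46:85--93.

\bibitem[Pengel and Bierkens(2021)]{pb21}
Pengel, A. and Bierkens, J. (2021).
Strong invariance principles for ergodic Markov processes.
arXiv:2111.12603.

\bibitem[Vats et~al.(2018)]{vfj18}
Vats, D., Flegal, J.~M., and Jones, G.~L. (2018).
Strong consistency of multivariate spectral variance estimators in Markov
chain Monte Carlo.
\emph{Bernoulli}, 24:1860--1909.

\bibitem[Vats et~al.(2019)]{vfj19}
Vats, D., Flegal, J.~M., and Jones, G.~L. (2019).
Multivariate output analysis for Markov chain Monte Carlo.
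\emph{Biometrika}, 106:321--337.

\end{thebibliography}
\end{document}
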